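# How Does Critical Batch Size Scale under the Cross-Entropy Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical batch size (CBS) limits how far training can be parallelized without wasting data. Zhang et al. (2024) explain its growth with data size through a risk bound for averaged mini-batch SGD, which holds up to constant factors for Gaussian least squares. We replace that bound by a risk formula with exact leading constants and a dimension-free remainder. The formula allows non-Gaussian covariates, misspecification, and a class of convex losses that includes softmax cross-entropy. It determines the CBS, defined by a fixed data overhead such as 20%, jointly in the model size $N$ and the data size $D$. For cross-entropy with capacity exponent $a>1$ and source exponent $1<b<2a+1$, we prove
$$B^*(N,D)\asymp D^{1/2}\min\{N,D^{1/p}\}^{p/2-a},\qquad p=\max\Big\{b,\ a+\frac{b-1}{2}\Big\}.$$
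The least-squares exponent therefore carries over only when $b\ge 2a-1$, and the least-squares phase with $B^*=1$ disappears.

## 1 Introduction

Larger batches shorten training until they reach the critical batch size, after which they mostly consume extra data (McCandlish et al., 2018). Zhang et al. (2024) measured this threshold in language models and found that it depends strongly on $D$ and weakly on $N$. Their main quantitative theorem (Theorem 3) gives matching risk bounds for averaged mini-batch SGD in well-specified Gaussian linear regression. Under power laws, their Corollary 2 yields $B^*\asymp D^{1-a/\min\{b,2a+1\}}$ for $b>a$, and $B^*=1$ for $b\le a$.

Three gaps separate this theory from the measurements.

1. Language models minimize cross-entropy, whereas the theory uses the square loss.
2. The CBS is defined by a 20% data overhead, which bounds with unspecified constant factors cannot resolve.
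3. The bound has no model size. Width is treated separately, by a limit at a fixed number of steps.

We address all three for models that are linear in their features, with the same algorithm.

### 1.1 Main Takeaways

> **Takeaways** (cross-entropy, $1<b<2a+1$):
> 1. The CBS grows polynomially with $D$, including when $b\le a$.
> 2. For $b<2a-1$, it is governed by an error term that least squares does not have. Large models then have $B^*\asymp D^{(b-1)/(2a+b-1)}$.
> 3. Its order stops depending on $N$ once $N\gtrsim D^{1/p}$.

### 1.2 Theoretical Implications

**Theorem (Informal version of Theorems 1 and 2).** *To leading order, the excess risk of averaged mini-batch SGD is the sum of an explicit bias, an explicit variance, and a squared drift of order $(\gamma/B)^2$, where $\gamma$ is the learning rate. The drift vanishes for the square loss and is nonzero for cross-entropy.*

**Corollary (Informal version of Corollary 1).** *For every fixed overhead, the CBS has order $D^{1-a/p}$ if $N\ge D^{1/p}$, and order $D^{1/2}N^{p/2-a}$ otherwise. The exponent $p$ depends on the loss.*

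## 2 Setting and Critical Batch Size

### 2.1 Model and Training Details

The covariate $x$ lies in a separable Hilbert space, and $H=\mathbb E[x\otimes x]$ has finite trace. Its positive eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and $x[i]$ are the corresponding coordinates. A square-summable parameter $w=(w[i])_i$, with $w[i]\in\mathbb R^m$, defines the predictor $Jw=\sum_i w[i]\,x[i]$.

Write $\|f\|_q=(\mathbb E|f(x)|^q)^{1/q}$, and let $\mathcal F$ be the closure of these predictors in $\|\cdot\|_2$. Its elements are $f=\sum_i f[i]\,x[i]/\sqrt{\lambda_i}$, with $\|f\|_2^2=\sum_i|f[i]|^2$. The risk $\mathcal R(f)=\mathbb E\,\ell(f(x),y)$ is assumed finite. Derivatives of $\ell$ refer to its first argument.

**Assumption 1.** There is $L\ge1$ such that:

- **(A1)** $\|v^\top x\|_8\le L\|v^\top x\|_2$ for all $v$.
- **(A2)** $\ell(\cdot,y)$ is $C^4$ and $0\preceq\nabla^2\ell\preceq I$. Either $\ell(u,y)=\frac12|u-y|^2$, and we set $\kappa=0$, or the derivatives of orders 1, 3 and 4 are bounded by $L$, and we set $\kappa=1$.
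- **(A3)** $\mathcal R$ has a minimizer $f^\circ$ on $\mathcal F$ with $\|f^\circ\|_2\le L$. For $g\in\mathcal F$, both $\mathbb E\,\nabla^2\ell(f^\circ,y)[g,g]$ and $\mathbb E\,(g^\top\nabla\ell(f^\circ,y))^2$ lie between $L^{-1}\|g\|_2^2$ and $L\|g\|_2^2$.

The model may be misspecified, and $f^\circ$ need not have a parameter of finite norm. Cross-entropy with $m+1$ classes satisfies (A2). Its logits are taken in the $m$-dimensional space of vectors that sum to zero, which SGD started at zero never leaves.

A *run* $(n,B,\gamma)$ uses $D=nB$ independent samples in $n$ disjoint batches:
$$w_0=0,\qquad w_{t+1}=w_t-\frac\gamma B\sum_{j\in\text{batch }t}x_j\otimes\nabla\ell\big(Jw_t(x_j),y_j\big),\qquad \bar f=\sum_{t<n}\pi_t\,Jw_t .$$
The weights are deterministic, sum to one, and satisfy $0\le\pi_t\le L/n$. This covers uniform averaging, as well as tail averaging and normalized exponential averaging over a window proportional to $n$. We study $\mathsf{Err}=\mathbb E\mathcal R(\bar f)-\mathcal R(f^\circ)$.

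### 2.2 Formal Definition of Critical Batch Size

The model of size $N\le\infty$ uses only $x[1],\dots,x[N]$, and $H$, $\mathcal F$ and $f^\circ$ then refer to these features. As in the theory of Zhang et al., we take uniform weights and cap the learning rate at a constant $\gamma_0$.

**Definition 1.** Let $\mathsf{Err}_{\rm opt}(N,D)$ be the infimum of $\mathsf{Err}$ over runs with $nB\le D$ and $0<\gamma\le\gamma_0$. For $\delta>0$, the critical batch size $B^*_\delta(N,D)$ is the largest $B$ for which some run with $nB\le(1+\delta)D$ and $0<\gamma\le\gamma_0$ has $\mathsf{Err}\le\mathsf{Err}_{\rm opt}(N,D)$.

With $\delta=0.2$, this is Definition 1 of Zhang et al., applied to the expected loss of this optimizer.

## 3 Theory on Scaling of Critical Batch Size

### 3.1 A Risk Formula for Every Spectrum

Equip $\mathcal F$ with the inner product $\langle g,h\rangle=\mathbb E\,\nabla^2\ell(f^\circ,y)[g,h]$ and its norm $\|\cdot\|$. Define the kernel $K=JJ^*$, the noise operator $\Sigma$, and the bilinear map $T$ by
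$$\langle g,\Sigma g\rangle=\mathbb E\,(g^\top\nabla\ell(f^\circ,y))^2,\qquad \langle T(g,h),h'\rangle=\mathbb E\,\nabla^3\ell(f^\circ,y)[g,h,h'].$$
Extend $T$ linearly to trace-class operators by $T[g\otimes h]=T(g,h)$. With $A=I-\gamma K$, put
$$\bar A=\sum_{t<n}\pi_tA^t,\qquad P_s=\sum_{s<t<n}\pi_t(I-A)A^{t-1-s},$$
$$\Gamma_\gamma=\gamma\sum_{j\ge0}A^jK\Sigma KA^j,\qquad \mu_\gamma=\tfrac12T[\Gamma_\gamma].$$
Our formula for the risk is
$$\mathcal L=\frac12\Big\|\bar Af^\circ+\frac\gamma B(I-\bar A)\mu_\gamma\Big\|^2+\frac1{2B}\sum_{s<n}\operatorname{tr}(\Sigma P_s^2).$$

To describe its size, let $\tau=\gamma n$, $\varepsilon=\gamma\operatorname{tr}(H)/B$, and
$$\mathsf{Bias}=\sum_i\frac{|f^\circ[i]|^2}{(1+\tau\lambda_i)^2},\qquad \mathsf{Var}=\frac1D\sum_i\min\{1,\tau\lambda_i\}^2,\qquad S^2=\mathsf{Bias}+\mathsf{Var}+\kappa\varepsilon^2.$$
Its accuracy is measured by
$$\omega=\varepsilon+\alpha+\kappa\Big(\vartheta+\frac\alpha S\Big),\qquad\text{where}\quad\alpha=\sum_i\frac{|f^\circ[i]|^2}{1+\tau\lambda_i},\quad \vartheta=\frac{\sum_i\min\{\lambda_i,1/\tau\}}{\operatorname{tr}H}.$$

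**Theorem 1.** *Under Assumption 1, there are $c,C>0$, depending only on $L$ and $m$, such that every run with $\gamma\le\min\{1/\lambda_1,\ cB/\operatorname{tr}H\}$ satisfies*
$$\mathsf{Err}\le CS^2,\qquad |\mathsf{Err}-\mathcal L|\le C\,\omega^{1/24}S^2 .$$
*For the square loss with $\operatorname{Cov}(y\mid x)\succeq I$, we also have*
$$\mathsf{Err}\ge\frac12\|\bar Af^\circ\|^2+\frac1{2B}\sum_{s<n}\operatorname{tr}P_s^2, \tag{1}$$
*so $\mathsf{Err}\asymp\mathsf{Bias}+\mathsf{Var}$ for uniform weights and $n\ge2$.*

After rescaling the noise to variance one, the last statement contains Theorem 3 of Zhang et al. We have not optimized the exponent $1/24$. All proofs are in the appendix.

The main difficulty is to identify the drift $\mu_\gamma$. In infinite dimension the iterates have not mixed in most directions. Cross-entropy also has a bounded gradient, so rare large excursions could last long enough to move the average. We first use a Calderón–Zygmund inequality to show that the iterates follow a linear process at most times. That process accounts for almost all the dissipation allowed by the energy identity of SGD, which leaves too little for excursions to matter.

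### 3.2 Scaling Up Model Size and Data Size

**Assumption 2.** The full covariate satisfies (A1). For some $a,b>1$ and a target $f^*$ in the full space $\mathcal F$,
$$\lambda_i\asymp i^{-a},\qquad\sum_{i\ge j}|f^*[i]|^2\asymp j^{1-b}.$$
Write $\bar b=\min\{b,2a+1\}$. One of the following holds.

- *Cross-entropy:* $y\mid x\sim\operatorname{softmax}(f^*(x))$ and $b<2a+1$. Set $p=\max\{b,\ a+(b-1)/2\}$.
- *Square loss:* $\mathbb E[y\mid x]=f^*(x)$, $\operatorname{Cov}(y\mid x)=I$, $b>a$, and $b\ne2a+1$. Set $p=\bar b$.

The tail condition follows from $|f^*[i]|^2\asymp i^{-b}$, the fixed-target form of the source condition of Zhang et al. In this subsection the weights are uniform. Constants may depend on the distribution, but not on $N$ or on the run.

Let $\phi(z)=(1-e^{-z})/z$ and $v(z)=\int_0^1(1-e^{-zt})^2\,dt$.

**Theorem 2.** *Under Assumption 2, let $\gamma$ be at most a sufficiently small constant, and put $k=\min\{N,\tau^{1/a}\}$. Uniformly over $N$ and the run, as $k\to\infty$,*
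$$\mathsf{Err}=\big(1+o(1)+O(\varepsilon^{1/24})\big)\,\mathcal L_0,\qquad \mathcal L_0=\frac12\|\phi(\tau K)f^\circ\|^2+\frac{\operatorname{tr}v(\tau K)}{2D}+\frac{\tau^2\|\mu_\gamma\|^2}{2D^2}.$$
*For large $k$, the three terms have exact orders $k^{2a+1-\bar b}/\tau^2$, $k/D$, and $\kappa\tau^2/D^2$.*

Since $\tau/D=\gamma/B$, the third term forces $\gamma/B$ to be small under cross-entropy. Balancing the three terms gives the CBS.

**Corollary 1.** *Under Assumption 2, fix a sufficiently small $\gamma_0>0$ and any $\delta>0$. Put $k_*=\min\{N,D^{1/p}\}$. For all sufficiently large $D$ and $N\le\infty$,*
$$B^*_\delta(N,D)\asymp D^{1/2}\,k_*^{\,p/2-a},\qquad \mathsf{Err}_{\rm opt}(N,D)\asymp\frac{k_*^{\,1+p-\bar b}}{D}.$$
*The constants may also depend on $\gamma_0$ and $\delta$.*

For $N\ge D^{1/p}$, the comparison with the earlier result is as follows.

| Range | Square loss (Zhang et al.) | Cross-entropy (Corollary 1) |
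|---|---|---|
| $1<b\le a$ | $1$ | $D^{(b-1)/(2a+b-1)}$ |
| $a<b<2a-1$ | $D^{1-a/b}$ | $D^{(b-1)/(2a+b-1)}$ |
| $2a-1\le b<2a+1$ | $D^{1-a/b}$ | $D^{1-a/b}$ |

In the first two rows the drift worsens the attainable risk, and $B^*_\delta\asymp\mathsf{Err}_{\rm opt}^{-1/2}$. For the square loss, Corollary 1 shows that the exponent of Zhang et al. is also correct for their 20% definition, and it adds the dependence on $N$.

> **Takeaway on model size:** The order of the CBS is independent of $N$ once $N\gtrsim D^{1/p}$. This is the size at which the approximation error $N^{1-b}$ falls to the level of $\mathsf{Err}_{\rm opt}$. For smaller models, the CBS has order $D^{1/2}N^{p/2-a}$.

## 4 Related Work

**Scaling laws and critical batch size.** The closest work is Zhang et al. (2024), whose proof builds on Zou et al. (2023). Jain et al. (2018) analyze mini-batching in least squares, and Lin et al. (2024) derive joint laws in model and data size. Morwani et al. (2026) and Wang et al. (2026) study how momentum changes the usable batch size. Wen et al. (2026) obtain sharp constants for SGD with power-law features. These SGD analyses all concern the square loss. Tsiolis et al. (2026) derive scaling laws for multiclass logistic regression from a different mechanism, the sequential learning of classes.

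**Optimization beyond quadratic losses.** Linearizing averaged SGD goes back to Polyak and Juditsky (1992). Bach (2014) controls the remainder for logistic regression through moments of the regret, and Lemma 2 follows that idea. Bach and Moulines (2013) observed that a constant step size leaves a bias for non-quadratic losses. Dieuleveut, Durmus and Bach (2020) computed its first-order coefficient for strongly convex problems in finite dimension, and $\mu_\gamma$ is the analogue of that coefficient. Later refinements (Sheshukova et al., 2025; Keslin and Wu, 2026) also assume strong convexity. Theorem 1 has no dependence on the dimension or the smallest eigenvalue, which is what power-law spectra require. Marteau-Ferey et al. (2019) and Chen et al. (2026) give risk bounds for other estimators with non-quadratic losses.

**Maximal regularity.** Lemma 3 is an instance of vector-valued Calderón–Zygmund theory (Benedek, Calderón and Panzone, 1962; see Blunck, 2001, for discrete time). We include its short proof.

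## 5 Concluding Remarks

For averaged mini-batch SGD, the loss function can change the exponent of the CBS, and model size affects its order only below an explicit threshold. Our results concern fixed features and a constant, capped learning rate, and the constants depend on the number of classes. Momentum or decaying schedules may change the exponents. For cross-entropy with $b\ge2a+1$, Theorem 1 still bounds the risk from above, but we do not determine the CBS.

## References

- Bach (2014). Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR*.
- Bach, Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*.
- Benedek, Calderón, Panzone (1962). Convolution operators on Banach space valued functions. *PNAS*.
- Blunck (2001). Maximal regularity of discrete and continuous time evolution equations. *Studia Math.*
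- Chen, Ding, Fang (2026). Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951.
- Dieuleveut, Durmus, Bach (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*
- Jain, Kakade, Kidambi, Netrapalli, Sidford (2018). Parallelizing stochastic gradient descent for least squares regression. *JMLR*.
- Keslin, Wu (2026). Strong Gaussian approximation of constant learning rate SGD. arXiv:2610.14567.
- Lin, Wu, Kakade, Bartlett, Lee (2024). Scaling laws in linear regression: compute, parameters, and data. *NeurIPS*.
- Marteau-Ferey, Ostrovskii, Bach, Rudi (2019). Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*.
- McCandlish, Kaplan, Amodei, et al. (2018). An empirical model of large-batch training. arXiv:1812.06162.
- Morwani, Meterez, Nair, Kakade (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
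- Polyak, Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- Sheshukova et al. (2025). Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. *ICLR*.
- Tsiolis, Wu, Thrampoulidis, Erdogdu (2026). SGD in multiclass logistic regression: sequential learning and scaling laws. arXiv:2609.07868.
- Wang, Huang, Li, Wang, Wu (2026). Momentum in large-batch training. arXiv:2609.02728.
- Wen, Bietti, Ghosh, Misiakiewicz, Wu (2026). On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
- Zhang, Morwani, Vyas, Wu, Zou, Ghai, Foster, Kakade (2024). How does critical batch size scale in pre-training? arXiv:2410.21676.
- Zou, Wu, Braverman, Gu, Kakade (2023). Benign overfitting of constant-stepsize SGD for linear regression. *JMLR*.

# Appendix

## A Complete Proofs in Section 3.1

Constants here depend only on $L$ and $m$. We write $\|\cdot\|_{L^q}$ for moment norms over the training sample. The symbols $\mathbf E$ and $\mathbf P$ average over both the sample and a uniform time $t\in\{0,\dots,n-1\}$.

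By Minkowski's inequality, (A1) gives $\|g\|_8\le L\|g\|_2$ on $\mathcal F$ and $(\mathbb E|x|^8)^{1/4}\le L^2\operatorname{tr}H$. We use the Burkholder–Davis–Gundy (BDG) inequality: for Hilbert-valued martingale differences $X_j$ and $2\le q\le8$,
$$\Big\|\max_l\Big|\sum_{j\le l}X_j\Big|\Big\|_{L^q}\lesssim\Big\|\Big(\sum_j|X_j|^2\Big)^{1/2}\Big\|_{L^q}\le\Big(\sum_j\|X_j\|_{L^q}^2\Big)^{1/2}.$$

### A.1 Preliminaries

Write $\langle g,h\rangle=\langle g,Mh\rangle_2$, where $L^{-1}I\preceq M\preceq I$. Let $\Lambda$ multiply $g[i]$ by $\lambda_i$. Then $K=\Lambda M$. By the min-max principle, its eigenvalues lie between $\lambda_i/L$ and $\lambda_i$, with each $\lambda_i$ repeated $m$ times. In particular $0\preceq A\preceq I$ and $\Gamma_\gamma\preceq\|\Sigma\|K(2I-\gamma K)^{-1}\preceq CK$.

The vectors $g=(I+\tau K)^{-1}f^\circ$ and $h=(I+\tau\Lambda)^{-1}f^\circ$ satisfy
$$h=(I+\tau\Lambda)^{-1}(g+\tau\Lambda Mg),\qquad g=(I+\tau K)^{-1}(h+\tau KM^{-1}h).$$
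Hence $\|g\|^2\asymp\|h\|_2^2=\mathsf{Bias}$. Since $\frac1n\sum_{t<n}A^t\asymp(I+\tau K)^{-1}$ and $\pi_t\le L/n$, we obtain
$$\|\bar Af^\circ\|^2\lesssim\mathsf{Bias},\quad 0\preceq P_s\preceq\frac Ln(I-A^n),\quad \operatorname{tr}P_s^2\lesssim\frac Bn\mathsf{Var},\quad\sum_sP_s=I-\bar A. \tag{2}$$
For uniform weights the first bound is two-sided. The definitions also give $\mathsf{Bias}\le\alpha\le L\sqrt{\mathsf{Bias}}$, $\mathsf{Var}\le\varepsilon$, and $\vartheta\ge1/n$. Thus $S^2\lesssim\omega\lesssim1$.

Let $\mathcal E(e)=\mathcal R(f^\circ+e)-\mathcal R(f^\circ)$, and let $G$ be its gradient for $\langle\cdot,\cdot\rangle$. Define
$$r(e)=G(e)-e,\qquad Q(e)=\langle G(e),e\rangle-\frac\gamma2|J^*G(e)|^2,\qquad Q_0(e)=\|e\|^2-\frac\gamma2|J^*e|^2.$$

**Lemma 1.** *For $e,g,h\in\mathcal F$:*

1. *$G$ is $C$-Lipschitz, and $\|G(e)\|^2\lesssim\mathcal E(e)\le2Q(e)$.*
2. *$\|T(g,h)\|\lesssim\kappa\|g\|\|h\|$, and each of $\|r(e)-\frac12T(e,e)\|$, $|\mathcal E(e)-\frac12\|e\|^2|$ and $|Q(e)-Q_0(e)|$ is $\lesssim\kappa\|e\|^3$.*
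3. *$\mathcal E(e)\gtrsim\min\{\|e\|^2,\|e\|\}$ and $\|r(e)\|\lesssim\kappa\,\mathcal E(e)$.*
4. *$\mathbb E\big(g^\top[\nabla\ell(f^\circ+e,y)-\nabla\ell(f^\circ,y)]\big)^2\lesssim\|g\|^2\mathcal E(e)$.*

*Proof.* For $\|\cdot\|_2$, the function $\mathcal E$ is convex and 1-smooth, with gradient $MG$ and minimum at 0. So $\|MG\|_2^2\le2\mathcal E$, $\|MG\|_2^2\le\langle G,e\rangle$ and $\mathcal E\le\langle G,e\rangle$. Together with $|J^*G|^2\le\lambda_1\|MG\|_2^2$, this proves part 1.

Taylor's formula, Hölder's inequality and $\|\cdot\|_4\lesssim\|\cdot\|$ give $\|r(e)\|\lesssim\kappa\|e\|^2$ and the first three bounds of part 2. The last follows from $|Q-Q_0|\lesssim\|r(e)\|\|e\|$.

By part 2, $\mathcal E(e)\ge\|e\|^2/4$ on a ball of constant radius, and convexity gives linear growth outside it. Since also $\|r(e)\|\lesssim\|e\|$, part 3 follows.

The left side of part 4 is $\lesssim\|g\|^2\|e\|^2$, which suffices for $\kappa=0$. For $\kappa=1$ it is also $\lesssim\|g\|^2$, and part 3 applies. ∎

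Put $e_t=Jw_t-f^\circ$, and write $G_t,r_t,\mathcal E_t$ for the values at $e_t$. The batch gradient equals $J^*G_t+\xi_t+\zeta_t$, where $\xi_t$ is the batch gradient at $f^\circ$. The $\xi_t$ are centered and i.i.d., and the $\zeta_t$ are martingale differences. By the definition of $\Sigma$ and Lemma 1(4),
$$\operatorname{Cov}(\xi_t)=\frac1BJ^*\Sigma J,\qquad \operatorname{Cov}(\zeta_t\mid\text{past})\preceq\frac{C\mathcal E_t}BJ^*J. \tag{3}$$
The recursion becomes
$$e_{t+1}=Ae_t-(I-A)r_t-\gamma J(\xi_t+\zeta_t),\qquad e_0=-f^\circ. \tag{4}$$

Finally, define the comparator $w^\tau[i]=\tau\sqrt{\lambda_i}f^\circ[i]/(1+\tau\lambda_i)$ and $e^\tau=Jw^\tau-f^\circ$. A direct calculation gives $\|e^\tau\|_2^2+|w^\tau|^2/\tau=\alpha$. Let $\chi=\alpha+\varepsilon$.

### A.2 The Energy Identity

**Lemma 2.** *If $c$ is small enough, then $\mathbf E\,\mathcal E_t\lesssim\chi$ and*
$$\mathbf E\,Q(e_t)\le\frac\gamma2\mathbb E|\xi_0|^2+C\big(\sqrt{\alpha\chi}+\varepsilon\sqrt\chi\big). \tag{5}$$
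*If $\kappa=1$, then also $\|\frac1n\sum_{t<n}\mathcal E_t\|_{L^4}\lesssim\chi$.*

*Proof.* Let $d_t=w_t-w^\tau$, $d_t'=d_t-\gamma J^*G_t$ and $\nu_t=\xi_t+\zeta_t$. Expand $|d_{t+1}|^2=|d_t'-\gamma\nu_t|^2$ and use $Jd_t=e_t-e^\tau$. For $l\le n$,
$$|d_l|^2+2\gamma\sum_{t<l}Q(e_t)=|w^\tau|^2+2\gamma\sum_{t<l}\langle G_t,e^\tau\rangle-2\gamma\sum_{t<l}\nu_t^\top d_t'+\gamma^2\sum_{t<l}|\nu_t|^2. \tag{6}$$
Take expectations at $l=n$ and divide by $2\tau$. Lemma 1(1) and (3) give
$$\tfrac12\mathbf E\mathcal E_t\le\mathbf EQ(e_t)\le\frac\alpha2+C\sqrt{\alpha\,\mathbf E\mathcal E_t}+\frac\gamma2\mathbb E|\xi_0|^2+C\varepsilon\big(\sqrt{\mathbf E\mathcal E_t}+\mathbf E\mathcal E_t\big).$$
All terms are finite by induction on $t$, and $\gamma\mathbb E|\xi_0|^2\lesssim\varepsilon\le c$. Absorbing terms into the left side gives $\mathbf E\mathcal E_t\lesssim\chi$, and then (5).

Now let $\kappa=1$. Put $X=\max_{l\le n}|d_l|^2+\gamma\sum_{t<n}\mathcal E_t$ and $U=\gamma^2\sum_{t<n}|\nu_t|^2$. Single-sample gradients have norm at most $L|x|$. Hence $\|X\|_{L^4}<\infty$, and BDG within each batch gives $\|U\|_{L^4}\lesssim\tau\varepsilon$.

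Using $2\langle G_t,e^\tau\rangle\le\mathcal E_t/2+C\alpha$ in (6), we get
$$X\lesssim\tau\alpha+U+\max_{l\le n}\Big|\gamma\sum_{t<l}\nu_t^\top d'_t\Big|.$$
Since $|d_t'|^2\le2|d_t|^2+4\gamma\mathcal E_t\lesssim X$, BDG bounds the last term in $L^4$ by $C(\|X\|_{L^4}\|U\|_{L^4})^{1/2}$. Therefore $\|X\|_{L^4}\lesssim\tau\chi$. ∎

### A.3 A Weak-Type Inequality

**Lemma 3.** *For a finitely supported sequence $(r_s)_{s\ge0}$ in $\mathcal F$, let $\rho_t=\sum_{s<t}(I-A)A^{t-1-s}r_s$. For every $h>0$,*
$$\#\{t:\|\rho_t\|>h\}\le\frac Ch\sum_s\|r_s\|,$$
*where $C$ is an absolute constant.*

*Proof.* Let $R=\sum_s\|r_s\|$ and $F_j=(I-A)A^{j-1}$. In each eigendirection, $(F_j)_{j\ge1}$ is nonnegative with sum at most one. So $r\mapsto\rho$ is a contraction on $\ell^2$. Moreover,
$$\|F_{j+1}-F_j\|\le\max_{0\le z\le1}z^2(1-z)^{j-1}\le4/j^2.$$

Take the maximal dyadic integer intervals $\mathcal I$ on which the mean of $\|r_s\|$ exceeds $h$. Their total length is at most $R/h$, and each of these means is at most $2h$. Replace $r$ by its mean on each $\mathcal I$, and call the result $r'$. Then $\sum_s\|r'_s\|^2\le2hR$, so the image of $r'$ exceeds $h/2$ in norm at no more than $8R/h$ times.

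The difference $r-r'$ is a sum of mean-zero pieces $r^{\mathcal I}$, with total $\ell^1$ norm at most $2R$. The image of $r^{\mathcal I}$ vanishes to the left of $\mathcal I$. At distance $j>|\mathcal I|$ to its right, the image has norm at most $4|\mathcal I|j^{-2}\|r^{\mathcal I}\|_{\ell^1}$.

Discard each $\mathcal I$ and the next $|\mathcal I|$ times, at most $2R/h$ times in all. On the remaining times, the image of $r-r'$ has $\ell^1$ norm at most $8R$. Markov's inequality finishes the proof. ∎

### A.4 Identifying the Drift

**Lemma 4.** *Let $\kappa=1$ and $Y=\sum_{s<n}P_sr_s-\frac\gamma B(I-\bar A)\mu_\gamma$. Then $\|Y\|_{L^2}\lesssim\omega^{1/24}S$.*

*Proof.* We use $\chi\lesssim S$, $\chi\le\omega$ and $\alpha\le\omega S$ throughout. By (2) and Lemmas 1 and 2, $\|Y\|_{L^4}\lesssim S$. We may therefore assume $\omega\le1$. Since $\|Y\|_{L^2}\le\|Y\|_{L^1}^{1/3}\|Y\|_{L^4}^{2/3}$, it suffices to show $\|Y\|_{L^1}\lesssim\omega^{1/8}S$.

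*Step 1: a stationary linear process.* Extend $(\xi_t)$ to negative times by independent copies, and set
$$u_t=-\gamma\sum_{j\ge0}A^jJ\xi_{t-1-j}.$$
Its covariance is $\frac\gamma B\Gamma_\gamma$. Summing the geometric series gives
$$\tfrac12\mathbb E\,T(u_t,u_t)=\frac\gamma B\mu_\gamma,\qquad \mathbb E\,Q_0(u_t)=\frac\gamma{2B}\operatorname{tr}(\Sigma K)=\frac\gamma2\mathbb E|\xi_0|^2. \tag{7}$$

By (A1)–(A3), every linear functional of a single-sample gradient at $f^\circ$ has comparable $L^8$ and $L^2$ norms. Minkowski's inequality and BDG extend this to any deterministic linear image of the sequence $(\xi_t)$. In particular $\|u_t\|_{L^8}\lesssim\sqrt\varepsilon$.

Also $\mathbb E\|A^lu_0\|^2\lesssim\frac\gamma B\operatorname{tr}(KA^{2l})$, which yields
$$\mathbf E\|A^tu_0\|^2\lesssim\varepsilon\vartheta,\qquad\mathbb E\|A^lu_0\|^2\lesssim\varepsilon\vartheta\,n/l\quad(1\le l\le n). \tag{8}$$

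*Step 2: $e_t$ is close to $u_t$ at most times.* By (4), with $\rho_t$ as in Lemma 3,
$$e_t-u_t=-A^tf^\circ-A^tu_0-\gamma\sum_{s<t}A^{t-1-s}J\zeta_s-\rho_t .$$
Writing $f^\circ=Jw^\tau-e^\tau$ and using $\gamma\sum_tKA^{2t}\preceq I$ gives $\mathbf E\|A^tf^\circ\|^2\lesssim\alpha$. By (3) and Lemma 2, the third term has $\mathbf E$-mean square $\lesssim\varepsilon\chi$. With (8), the first three terms together have mean square $\lesssim\omega S$.

Let $h=\omega^{1/4}S^{1/2}$ and $\mathcal B=\{\|e_t-u_t\|>h\}$. Apply Chebyshev's inequality to these three terms, and Lemma 3 pathwise to $\rho$. Since $\mathbf E\|r_t\|\lesssim\chi\lesssim\sqrt{\omega S}$,
$$\mathbf P(\mathcal B)\lesssim\frac{\omega S}{h^2}+\frac\chi h\lesssim\omega^{1/4}.$$
By Cauchy–Schwarz,
$$\mathbf E\big[\|u_t\|^2\mathbf 1_{\mathcal B}\big]\lesssim\omega^{1/8}S. \tag{9}$$
Outside $\mathcal B$, Lemma 1(2) and $h\lesssim1$ give
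$$\mathbf E\Big[\Big(\|r_t-\tfrac12T(u_t,u_t)\|+|Q(e_t)-Q_0(u_t)|\Big)\mathbf 1_{\mathcal B^c}\Big]\lesssim\varepsilon^{3/2}+h\sqrt\varepsilon+h^2\lesssim\omega^{1/4}S. \tag{10}$$

*Step 3: the other times carry little energy.* By (5) and (7), $\mathbf EQ(e_t)\le\mathbf EQ_0(u_t)+C\omega^{1/2}S$. Subtract the contribution of $\mathcal B^c$ using (10), and then use (9):
$$\mathbf E[Q(e_t)\mathbf 1_{\mathcal B}]\le\mathbf E[Q_0(u_t)\mathbf 1_{\mathcal B}]+C\omega^{1/4}S\lesssim\omega^{1/8}S.$$
Lemma 1 gives $\|r_t\|\lesssim Q(e_t)$. Combining this with (9) and (10),
$$\mathbf E\|r_t-\tfrac12T(u_t,u_t)\|\lesssim\omega^{1/8}S. \tag{11}$$

*Step 4: concentration.* Let $l=\lceil n\sqrt\omega\rceil$. Then $l\le n$, and $l/n\le2\sqrt\omega$ because $1/n\le\vartheta\le\omega$. The variable $u_t'=u_t-A^lu_{t-l}$ depends only on $\xi_{t-l},\dots,\xi_{t-1}$. By (8),
$$\mathbb E\|T(u_t,u_t)-T(u_t',u_t')\|\lesssim\varepsilon\omega^{1/4}.$$
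The variables $T(u_t',u_t')$ have second moments $\lesssim\varepsilon^2$ and are independent at lags of at least $l$. As $\|P_s\|\le L/n$, the sum $\sum_sP_sT(u_s',u_s')$ has variance $\lesssim\varepsilon^2l/n$. With (2) and (7),
$$\mathbb E\Big\|\tfrac12\sum_sP_sT(u_s,u_s)-\frac\gamma B(I-\bar A)\mu_\gamma\Big\|\lesssim\varepsilon\omega^{1/4}.$$
Together with (11), this gives $\|Y\|_{L^1}\lesssim\omega^{1/8}S$. ∎

### A.5 Proof of Theorem 1

Let $\Pi_s=\gamma\sum_{s<t<n}\pi_tA^{t-1-s}$, so that $\Pi_sK=P_s$. Averaging (4) gives $\bar f-f^\circ=Z+\Delta$, where
$$Z=-\bar Af^\circ-\frac\gamma B(I-\bar A)\mu_\gamma-\sum_s\Pi_sJ\xi_s,\qquad\Delta=-\sum_s\Pi_sJ\zeta_s-Y,$$
and $Y=0$ if $\kappa=0$. By (2) and (3), $\frac12\mathbb E\|Z\|^2=\mathcal L\lesssim S^2$. By Lemma 2, the $\zeta$-sum has second moment $\lesssim\chi\mathsf{Var}$. Lemma 4 then gives $\|\Delta\|_{L^2}\lesssim\omega^{1/24}S$.

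Since $G$ is Lipschitz and $G(0)=0$, Lemma 1(2) gives
$$\big|\mathcal E(Z+\Delta)-\tfrac12\|Z\|^2\big|\lesssim\|\Delta\|\big(\|Z\|+\|\Delta\|\big)+\kappa\|Z\|^3.$$
If $\kappa=1$, the moment comparison in Step 1 of Lemma 4 gives $\mathbb E\|Z\|^3\lesssim S^3\lesssim\omega^{1/2}S^2$. Taking expectations proves the bound on $|\mathsf{Err}-\mathcal L|$. Since $\omega\lesssim1$, it also gives $\mathsf{Err}\lesssim S^2$.

For the square loss, $\bar f-f^\circ=-\bar Af^\circ-\sum_s\Pi_sJ(\xi_s+\zeta_s)$. If $\operatorname{Cov}(y\mid x)\succeq I$, the law of total covariance gives $\operatorname{Cov}(\xi_s+\zeta_s\mid\text{past})\succeq J^*J/B$. Orthogonality of martingale differences yields (1).

For uniform weights, $P_s=(I-A^{n-1-s})/n$. When $n\ge2$, at least $n/3$ of these exponents are at least $n/2$. The right side of (1) is therefore $\gtrsim\mathsf{Bias}+\mathsf{Var}$. ∎

## B Complete Proofs in Section 3.2

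We write $g_{\ge j}$, $g_{>j}$ and $g_{\le j}$ for coordinate truncations.

### B.1 Proof of Theorem 2

*Step 1: Assumption 1 holds uniformly for large $N$.* For both losses, $\nabla^2\ell(u)\succeq e^{-2|u|}I/(m+1)$. Also
$$\mathbb E\big[|g|^2\mathbf 1\{|f|>t\}\big]\le L^2\|g\|_2^2\|f\|_2/t.$$
Taking $t$ to be a large constant gives $\mathbb E\nabla^2\ell(f)[g,g]\gtrsim\|g\|_2^2$ whenever $\|f\|_2\lesssim1$.

Given the full covariate, $\nabla\ell(f^*,y)$ is centered with covariance $\nabla^2\ell(f^*)$. So Assumption 1 holds for $N=\infty$, with $f^\circ=f^*$ and $\Sigma=I$. By Lemma 1(3), $\mathcal R$ is coercive and has a minimizer $f^\circ$ for each finite $N$. Comparing its risk with that of $f^*_{\le N}$ gives the first bound in
$$\|f^\circ-f^*\|_2\lesssim N^{(1-b)/2},\qquad\|\Sigma-I\|\lesssim N^{(1-b)/2}. \tag{12}$$
The second holds because the two quadratic forms in (A3) agree at $f^*$, and each changes by $O(\|f^\circ-f^*\|_2\|g\|_2^2)$ on passing to $f^\circ$.

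*Step 2: orders of magnitude.* Direct summation gives $\mathsf{Var}\asymp k/D$. We claim
$$\mathsf{Bias}\asymp\beta(\tau):=k^{2a+1-\bar b}/\tau^2 .$$
By (12), $\|f^\circ_{\ge j}\|_2^2\lesssim j^{1-b}$. Summing over dyadic blocks of $\{1,\dots,N\}$ gives the upper bound. For the lower bound, use
$$\mathsf{Bias}\ge\|f^\circ_{\ge j}\|_2^2/(1+\tau\lambda_j)^2.$$
If $b>2a+1$, take $j=1$. Otherwise take $j=\lceil c'k\rceil$, with $c'$ small enough that (12) gives $\|f^\circ_{\ge j}\|_2^2\gtrsim j^{1-b}$.

As $k\to\infty$, we have $\alpha\le L\sqrt{\mathsf{Bias}}\to0$ and $\vartheta\to0$. For cross-entropy, $b<2a+1$ gives $\tau\sqrt{\mathsf{Bias}}\to\infty$. For each fixed $j$, Cauchy–Schwarz gives
$$\alpha\le\frac{\|f^\circ\|_2^2}{\tau\lambda_j}+\|f^\circ_{>j}\|_2\sqrt{\mathsf{Bias}}.$$
Letting $k\to\infty$ and then $j\to\infty$ shows $\alpha/S\to0$. Thus $\omega=\varepsilon+o(1)$ for both losses.

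*Step 3: the cross-entropy drift is nonzero.* By (12), $\Gamma_\gamma=K(2I-\gamma K)^{-1}+o(1)$ in trace norm. Hence
$$\mu_\gamma=\tfrac14T[K]+O(\gamma)+o(1),\qquad\|\mu_\gamma-\mu_{\gamma'}\|\lesssim|\gamma-\gamma'|+o(1). \tag{13}$$
For $q=\operatorname{softmax}(u)$ we have $\operatorname{tr}\nabla^2\ell(u)=1-|q|^2$. Its derivative in the direction $u$ is $-\Psi(u)$, where
$$\Psi(u)=\sum_{i,j}q_iq_j(q_i-q_j)(u_i-u_j).$$
Every summand is nonnegative, and $\Psi(u)>0$ for every nonzero $u$ that sums to zero. Expanding $K=JJ^*$ in the coordinate basis of the parameter space gives
$$\langle T[K],f^\circ\rangle=-\mathbb E\big[|x_{\le N}|^2\,\Psi(f^\circ(x))\big].$$
By (12) and Fatou's lemma, the expectation has limit inferior at least $\mathbb E[|x|^2\Psi(f^*)]>0$. So $\|\mu_\gamma\|\asymp1$ for small $\gamma$ and large $N$.

*Step 4: the drift is asymptotically orthogonal to the bias.* This step also concerns cross-entropy. We claim that $\langle\mu_\gamma,g\rangle\to0$ along any sequence with $N\to\infty$, $\|g\|\lesssim1$ and $\|Kg\|\to0$.

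Fix $h$ with finitely many nonzero coefficients. Then $\langle g,h\rangle=\langle Kg,\Lambda^{-1}h\rangle_2\to0$. By (12), $\mathbb E\nabla^2\ell(f^*)[g,h]\to0$. This form is an equivalent inner product on the full space, so $g\to0$ weakly there. For any two such fixed $h,h'$, it follows that
$$\langle T(h,h'),g\rangle=\mathbb E\nabla^3\ell(f^*)[h,h',g]+o(1)\to0.$$

Write $\mu_\gamma=\frac12\mathbb ET(V,V)$, where $V$ is centered with covariance $\Gamma_\gamma\preceq CK$. Replacing $V$ by $V_{\le j}$ changes $\mu_\gamma$ by $O((\sum_{i>j}\lambda_i)^{1/2})$. What remains is a finite combination of terms $T(h,h')$ with bounded coefficients. Letting $j\to\infty$ proves the claim.

Since $\|K\bar A\|\le1/\tau$ and $\tau\|\bar Af^\circ\|\to\infty$, the claim applies to $g=(I-\bar A)\bar Af^\circ/\|\bar Af^\circ\|$ and to $g=\bar A^2\mu_\gamma$. The first choice shows that the cross term in $\mathcal L$ is $o(S^2)$. The second gives $\|\bar A\mu_\gamma\|\to0$.

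*Step 5: passing from sums to $\phi$ and $v$.* For $z\in[0,n]$ and $\zeta=z/n$, we have $0\le e^{-j\zeta}-(1-\zeta)^j\le j\zeta^2e^{-j\zeta}$. Uniformly in $z$, this gives
$$\frac1n\sum_{j<n}(1-\zeta)^j=\big(1+O(\tfrac1n)\big)\phi(z),\qquad\frac1n\sum_{j<n}\big(1-(1-\zeta)^j\big)^2=\big(1+O(\tfrac1n)\big)v(z).$$
For the first, sum the geometric series and use the inequality at $j=n$. For the second, use $\sum_{j<n}j\zeta^2e^{-j\zeta}\lesssim\min\{1,z^2\}\asymp v(z)$ and compare a monotone Riemann sum with its integral.

Since $n\to\infty$, these estimates, (12) and Step 4 give $\mathcal L=\mathcal L_0+o(S^2)$. Steps 2 and 3 give the stated orders, so $\mathcal L_0\asymp S^2$. Theorem 1 completes the proof. ∎

For the square loss, (1) and Step 5 also give the following bound, even when $\varepsilon$ does not tend to zero:
$$\mathsf{Err}\ge(1-o(1))\mathcal L_0. \tag{14}$$

### B.2 Proof of Corollary 1

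Choose $\gamma_0$ so that the $O(\varepsilon^{1/24})$ term in Theorem 2 is at most $1/4$ in absolute value. Then there is a constant $\tau_0$ such that, for large $N$, every run with $\tau\ge\tau_0$ and $D'$ samples satisfies
$$\mathsf{Err}\asymp\beta(\tau)+\frac k{D'}+\kappa\frac{\tau^2}{D'^2}. \tag{15}$$
Below, $o(1)$ refers to $\min\{N,D\}\to\infty$.

*Step 1: runs with $\tau<\tau_0$ have $\mathsf{Err}\gtrsim1$.* For the square loss this follows from (1). For cross-entropy, $\mathbb E Jw_t=-\gamma\sum_{s<t}\Lambda M\,\mathbb EG_s$ and $\|G_s\|\lesssim1$. Hence $\|(\mathbb E\bar f)_{\ge j}\|_2\lesssim\tau_0j^{-a}$.

For fixed $j$ and large $N$, we also have $\|f^\circ_{\ge j}\|_2\gtrsim j^{(1-b)/2}$. Since $b<2a+1$, a large constant $j$ gives $\|\mathbb E\bar f-f^\circ\|_2\gtrsim1$. Jensen's inequality and Lemma 1(3) now give $\mathsf{Err}\gtrsim1$.

*Step 2: the optimal risk.* Put
$$\tau_*=D^{1/2}k_*^{\,a-p/2},\qquad E_*=k_*^{\,1+p-\bar b}/D.$$
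Then $\min\{N,\tau_*^{1/a}\}=k_*$, $\tau_*\to\infty$ and $E_*\to0$. Since $p>a$, also $D/\tau_*\to\infty$.

At $\tau=\tau_*$ and $D'=D$, the three terms of (15) are $E_*$, $k_*/D$ and $\kappa k_*^{2a-p}/D$. By the choice of $p$, the larger of the last two equals $E_*$. The first term decreases in $\tau$ and the others do not decrease. Together with Step 1, this gives $\mathsf{Err}_{\rm opt}\gtrsim E_*$.

The run with $n=\lceil\tau_*/\gamma_0\rceil$, $\gamma=\tau_*/n$ and $B=\lfloor D/n\rfloor$ attains this order. So $\mathsf{Err}_{\rm opt}\asymp E_*$.

*Step 3: upper bound on the CBS.* Let $\theta=(\bar b-1)/a\in(0,2]$. The function $\tau^\theta\beta(\tau)$ is nonincreasing. By Step 1 and (15), every run with $\mathsf{Err}\lesssim E_*$ has $\beta(\tau)\lesssim\beta(\tau_*)$, and hence $\tau\gtrsim\tau_*$. It needs $n\ge\tau/\gamma_0$ steps, so $B^*_\delta\lesssim D/\tau_*$.

*Step 4: lower bound on the CBS.* Take a run with $nB\le D$, parameters $(\tau_1,\gamma_1)$, and $\mathsf{Err}\le(1+o(1))\mathsf{Err}_{\rm opt}$. By Step 3, $\tau_1\gtrsim\tau_*$. For cross-entropy, (15) also forces $\varepsilon\to0$. Theorem 2, or (14) for the square loss, now gives
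$$\tfrac12\|\phi(\tau_1K)f^\circ\|^2+W\le\mathsf{Err}_{\rm opt}+o(E_*),\qquad W:=\frac{\operatorname{tr}v(\tau_1K)}{2D}+\frac{\tau_1^2\|\mu_{\gamma_1}\|^2}{2D^2}. \tag{16}$$
Here $W\asymp E_*$, by (16) and $\tau_1\gtrsim\tau_*$.

Fix a small $\eta\in(0,\min\{\gamma_0,1\}]$ and define a second run by
$$\tau_2=\min\{\tau_1,\tau_*/\eta\},\quad n_2=\Big\lceil\frac{\tau_2}{\max\{\gamma_1,\eta\}}\Big\rceil,\quad\gamma_2=\frac{\tau_2}{n_2},\quad B_2=\Big\lfloor\frac{(1+\delta)D}{n_2}\Big\rfloor.$$
Then $\gamma_2\le\gamma_0$ and $|\gamma_2-\gamma_1|\le\eta+o(1)$. Moreover $B_2\gtrsim\eta^2D/\tau_*\to\infty$. This run therefore uses $(1+\delta-o(1))D$ samples and has $k\to\infty$ and $\varepsilon\to0$, so Theorem 2 applies with relative error $o(1)$.

Its bias term is unchanged if $\tau_2=\tau_1$, and is at most $C\eta^\theta E_*$ otherwise. Since $\tau_2\le\tau_1$ and $v$ is increasing, (13) and $\|\mu_\gamma\|\asymp\kappa$ bound its other two terms by $(1+C\eta+o(1))W/(1+\delta)$. Comparing with (16), its excess risk is at most
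$$\mathsf{Err}_{\rm opt}-\Big(\frac{c\,\delta}{1+\delta}-C\eta^\theta-C\eta-o(1)\Big)E_*,$$
where $c,C>0$ do not depend on $\eta$. Choose $\eta$ small in terms of $\delta$. For large $N$ and $D$, the second run then reaches $\mathsf{Err}_{\rm opt}$, so $B^*_\delta\ge B_2\gtrsim D/\tau_*$.

Since $D/\tau_*=D^{1/2}k_*^{\,p/2-a}$, Steps 3 and 4 prove the corollary. ∎
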